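# A Sharp Feedback Threshold for Longitudinal Causal Inference under Unknown Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When units interfere, treating one of them can shift the time-varying confounders of others, and hence their later treatments. This paper measures the cost of such feedback in the framework of Wang and Jetsupphasuk. We assume bounded outcomes and known propensity scores in $[\eta,1-\eta]$. Each treatment enters at most $\Delta$ later propensity scores and the outcomes of at most $\kappa$ other units, in an otherwise unknown way. Let $\lambda=\Delta(1-2\eta)^2$. If $\lambda<1$, inverse probability weighting estimates the response to a treatment history of fixed length at the root-$N$ rate, uniformly in the number of periods $T$. If $\lambda\ge1$, no estimator does so, even for one-period histories. If $\lambda>1$, uniform consistency becomes impossible at $T=\log N/\log\lambda+O(\log\log N)$. For the direct response to the last treatment, when outcomes depend only on last-period treatments, we find the large-$N$ minimax constant up to an additive term free of $T$ and $\Delta$. The upper bounds rest on a sharp extension of Finner's inequality to sequentially randomized binary variables.

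## 1 Introduction

Programs that run for many periods usually choose whom to treat from recent data. A clinic may offer counseling to patients who smoked last month, and whether they smoked may depend on the counseling their friends received. Each assignment then uses only the patient's own record, yet one random assignment can alter many later ones across the network.

Wang and Jetsupphasuk (2021), henceforth WJ, extend marginal structural models (Robins et al., 2000) to such data. Their estimand is the average marginalized response (AMR), and their estimator uses inverse probability weighting (IPW). For long studies, they suggest examining the last few treatments and assuming that outcomes depend little on distant units and periods.

That assumption does not restrict the dependence that feedback creates among the treatments themselves. This leaves two questions. For how many periods can root-$N$ precision survive? When weighting loses it, can another estimator do better?

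In this paper, we answer both questions in terms of $\lambda=\Delta(1-2\eta)^2$. Here $\Delta$ bounds the number of later propensity scores that depend on one treatment, and $\eta$ is the positivity constant. Throughout, propensity scores are known, outcomes are bounded, and each treatment enters a bounded number of outcomes.

For $\lambda<1$ and histories of fixed length, IPW has mean squared error $O(1/N)$ at every horizon, with no assumption of decay over distance or time. For $\lambda\ge1$, no estimator has this guarantee. For $\lambda>1$, the minimax risk has order $\lambda^T/N$ as long as $\lambda^T\le N^{1-\epsilon}$. It is bounded away from zero once $T\ge(1+\epsilon)\log N/\log\lambda$, even on a known network of bounded degree with nearest-neighbor interference.

These results relate to two literatures. In causal inference, Sävje et al. (2021) and Leung (2022) give rates under unknown or decaying interference, and Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory. All four concern a single round of treatment. Li and Liu (2026) obtain doubly robust longitudinal inference under high-level conditions on network dependence. Li and Wager (2022) control long-run network dynamics by a contraction assumption, whose analogue here is $\Delta(1-2\eta)<1$. Our condition allows the square of that degree and is also necessary. We know of no earlier minimax bound for feedback across units.

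In probability, $\lambda=1$ is the Kesten–Stigum threshold for broadcasting on a tree (Kesten and Stigum, 1966; Evans et al., 2000). Evans and Schulman (1999) and Polyanskiy and Wu (2017) bound the information that a noisy network retains about one source, and we borrow their device of removing the last node. A variance bound must account for the fresh randomness at every node at once. Our inequality does so without loss: it shows that the broadcast tree is exactly extremal. With one period, it reduces to the inequality of Finner (1992); see also Gavinsky et al. (2015). One of our lower bounds restores signals by majority vote, an idea of von Neumann (1956) that Makur et al. (2020) use on random acyclic graphs.

Section 2 sets out the framework and Section 3 the estimator. Section 4 states the results, Section 5 extends them, and Section 6 concludes. Proofs are in the Supplementary Material.

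## 2 The Framework

### 2.1 Set Up

There are $N$ units and $T$ periods. We call a unit-period pair $v=(i,t)$ a *decision*. Its treatment is $A_v=A_i^{(t)}\in\{0,1\}$, and $X_v=2A_v-1$.

As in WJ, we condition on all randomness except treatment assignment. The confounder $L_v=L_i^{(t)}$ is then a fixed function of all treatments before period $t$. The outcome $Y_i\in[-1,1]$ is a fixed function of all treatments. These functions are unknown. The researcher observes the realized treatments, confounders and outcomes, and knows the assignment policy and a proximity metric.

### 2.2 Estimands

Fix a history $\mathbf a$ for the last $s\le T$ periods. Let $\mathrm E^{j,\mathbf a}$ denote expectation when unit $j$ receives $\mathbf a$ and every other decision follows the policy. Other units' later treatments may therefore respond to the intervention.

Let $\Omega_j(d)$ be the nonempty set of $j$'s neighbors at proximity $d$, with $\Omega_j(0)=\{j\}$. Put $D_{ji}=\mathbf 1\{i\in\Omega_j(d)\}/|\Omega_j(d)|$. The AMR is
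$$\mu(\mathbf a;d)=\frac1N\sum_{j,i}D_{ji}\,\mathrm E^{j,\mathbf a}[Y_i].$$
Its contrasts are direct effects when $d=0$ and spillover effects when $d>0$. Write $c_d=\max_i\sum_jD_{ji}$. This equals one for symmetric neighborhoods of equal size, however large they are.

## 3 Identification and Estimation

### 3.1 Identification Assumptions

**Assumption 1 (Sequential randomization and positivity).** *Given all earlier treatments, the treatments of period $t$ are independent. The probability that $A_i^{(t)}=1$ is a known function of $(A_i^{(1:t-1)},L_i^{(1:t)})$ with values in $[\eta,1-\eta]$, where $0<\eta<1/2$.*

Substituting for the confounders makes this probability a function $p_v$ of earlier treatments. The *parents* of $v$, denoted $\mathrm{pa}(v)$, are the decisions on which $p_v$ depends. The realized value of $p_v$ is known, but the function and the parents need not be.

### 3.2 Estimator

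Define
$$w_j=\prod_{t=T-s+1}^T\frac{\mathbf 1\{A_j^{(t)}=a^{(t)}\}}{P(A_j^{(t)}=a^{(t)}\mid\text{past})},\qquad \hat\mu(\mathbf a;d)=\frac1N\sum_{j,i}D_{ji}w_jY_i .$$
The weight $w_j$ is the density of the intervention law with respect to the observed law. Hence $\hat\mu$ is unbiased, as in WJ's Proposition 1, and $\mathrm Ew_j^2\le\eta^{-s}$.

WJ's saturated weighted least squares fit is $\hat\mu/\bar w$, where $\bar w=N^{-1}\sum_jw_j$ and $0/0=0$. It lies in $[-1,1]$, so it is within $|1-\bar w|$ of $\hat\mu$. For $j\ne k$, the product $w_jw_k$ is also a density, so the weights are uncorrelated. The root mean squared errors of the two estimators thus differ by at most $(N\eta^s)^{-1/2}$.

## 4 Large-Sample Theory

We restrict how many variables a treatment enters, but not which ones or how.

**Assumption 2 (Sparse feedback and interference).** *For integers $\Delta,\kappa\ge1$, each decision is a parent of at most $\Delta$ decisions and is an argument of the outcomes of at most $\kappa$ other units.*

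The count $\Delta$ covers all later periods and includes the unit's own decisions. It also includes dependence transmitted through chains of confounders. Define
$$\rho=1-2\eta,\qquad\lambda=\Delta\rho^2,\qquad B_1=1,\qquad B_{t+1}=1-\rho^2+\lambda B_t .$$
The sequence $B_t$ is nondecreasing. It is bounded if $\lambda<1$, linear if $\lambda=1$, and of order $\lambda^t$ if $\lambda>1$. We also use
$$\bar B_T=\begin{cases}(1-\rho^2)/(1-\sqrt\lambda)^2,&\lambda<1,\\ (1/B_T-1/B_{T+1})^{-1},&\lambda\ge1,\end{cases}$$
which has order $1$, $T^2$ and $\lambda^T$ in the same three cases.

**An illustration.** Let $L_v\in\{-1,0,1\}$, and treat $v$ with probability $(1+\rho L_v)/2$. All our lower bounds use this policy, with $L_v=0$ unless otherwise specified. Say that $u$ *copies* $v$ if $L_u=X_v$. A *copy tree* of depth $m$ is a $\Delta$-ary tree of decisions over $m+1$ consecutive periods, in which each child copies its parent.

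Let $S_t$ be the sum of $X_v$ over level $t$, with the root at level one. Conditioning on level $t$ gives $\mathrm ES_{t+1}^2=\Delta^2\rho^2\mathrm ES_t^2+\Delta^t(1-\rho^2)$. Whatever the law of the root,
$$\mathrm ES_t^2=\Delta^{t-1}B_t. \tag{1}$$

### 4.1 Upper Bounds

Our first result shows that no feedback, however nonlinear, inflates last-period variances more than a copy tree.

**Theorem 1.** *Suppose Assumptions 1–2 hold. Let $f_k$ be finitely many functions of the treatments, with weights $\omega_k>0$. Suppose that the functions depending on any one decision have total weight at most $K$. Then, with $B=\bar B_T$,*
$$\log\mathrm E\,e^{\sum_k\omega_kf_k}\le\sum_k\frac{\omega_k}{KB}\log\mathrm E\,e^{KBf_k},\qquad \mathrm{Var}\Big(\sum_k\omega_kf_k\Big)\le KB\sum_k\omega_k\mathrm{Var}(f_k). \tag{2}$$
*If the $f_k$ depend only on period-$T$ treatments, (2) holds with $B=B_T$. This constant cannot be lowered when $N\ge\Delta^{T-1}$.*

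**Theorem 2.** *Under Assumptions 1–2, for all $N$, $T$, $d$ and $s\le T$,*
$$\mathrm E\big(\hat\mu(\mathbf a;d)-\mu(\mathbf a;d)\big)^2\le\frac{K_d\,\bar B_T}{\eta^sN},\qquad K_d=\Delta+1+(\kappa+1)c_d .$$
*Moreover, $K_d\bar B_TN^{-2}\sum_{j,i}D_{ji}w_j^2Y_i^2$ has expectation at least $\mathrm{Var}(\hat\mu)$.*

This conservative variance estimator requires $\Delta$ and $\kappa$, but no bandwidth.

### 4.2 Lower Bounds

Let
$$R_s(N,T)=\inf_{\tilde\mu}\sup\ \mathrm E\big(\tilde\mu-\mu(\mathbf a;0)\big)^2,$$
where the infimum is over all estimators and the supremum is over models satisfying Assumptions 1–2. By relabeling treatments, we may take $\mathbf a=(1,\dots,1)$. Let $R^\circ(N,T)\le R_1(N,T)$ be the same risk when $s=1$ and outcomes depend only on period-$T$ treatments.

**Theorem 3.** *For all $N,T,\Delta,\kappa$ and $\eta$, with $\delta=\kappa\Delta^{T-1}/N$,*
$$\kappa B_T\,(1-7\delta^{1/4})\ \le\ N R^\circ(N,T)\ \le\ \kappa B_T+\frac{\kappa+1}{\eta}.$$
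*The estimator $\hat\mu$ achieves the upper bound.*

Fix $\Delta,\kappa,\eta$ with $\lambda\ge1$, and let $T\to\infty$ with $\delta\to0$. Then $R^\circ\sim\kappa B_T/N$. Both $\hat\mu$ and WJ's estimator are asymptotically minimax in this class, including the constant.

The lower bound in Theorem 3 hides which treatment each outcome depends on, and it needs a copy tree to fit in the sample. Above the threshold, we can drop both features. Call a model *local* on a network if each confounder depends only on neighbors' treatments in the preceding period, and each outcome depends only on the period-$T$ treatments of the unit and its neighbors.

**Theorem 4.** *Let $\lambda>1$, $0<\epsilon<1$ and $1\le s\le T$. There are positive constants $c,C$, depending only on $(\Delta,\eta)$, and $c_\epsilon,C_\epsilon$, depending also on $\epsilon$, such that:*

*(a) For all $N$ and $T$, $\ R_s(N,T)\ge c\min\{1,\ \lambda^T/(NT^C)\}$.*

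*(b) If $\lambda^T\le N^{1-\epsilon}$, then $R_s(N,T)\ge c_\epsilon\lambda^T/N$.*

*(c) If $N\ge C_\epsilon$ and $T\ge(1+\epsilon)\log_\lambda N$, there are two models on one network of maximum degree at most $C_\epsilon$ such that every estimator has mean squared error at least $c_\epsilon$ in one of them.*

*Each bound is attained using models that satisfy Assumptions 1–2 and are local on a known, time-invariant network.*

In these models, switching the last entry of $\mathbf a$ changes the AMR by a fixed nonzero multiple of itself, so the bounds also apply to causal contrasts. Theorems 2–4 give the following summary.

**Corollary.** *Fix $\Delta,\kappa,\eta$. Then $\sup_{N,T}NR_1(N,T)<\infty$ if and only if $\Delta(1-2\eta)^2<1$. If $\lambda>1$ and $s$ is fixed, then $R_s\to0$ when $T-\log_\lambda N\to-\infty$. For a suitable constant $C'$, it stays bounded away from zero when $T\ge\log_\lambda N+C'\log\log N$.*

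For long studies, WJ propose approximate neighborhood interference in both distance and time (their Assumption A.3). Local models satisfy it with zero error beyond one step. By Theorem 4(c), that assumption does not ensure consistency as $T$ grows, even with bounded degrees. Feedback must be restricted as well.

**An illustration (continued).** Take $\eta=1/4$. With $\Delta=3$, we have $B_T<3$ for every $T$, although one treatment can reach $3^{T-1}$ others. With $\Delta=4$, $B_T=(3T+1)/4$. With $\Delta=8$, $B_T$ roughly doubles each period, and uniform consistency ends near $T=\log_2N$.

## 5 Extensions

**Weak Feedback.** Suppose that, for each $v$, the largest and smallest values of $p_v$ have odds ratio at most $\Gamma>1$. The proof of (2) uses only this property. Hence (2) and Theorem 2 hold with $\rho$ replaced by $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. If the past can at most double the odds of treatment, every $\Delta\le33$ is below the threshold.

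**Long-Range Feedback.** A treatment may enter arbitrarily many propensity scores if it does so with small weights.

**Proposition 1.** *Keep Assumption 1 and the bound $\kappa$. Suppose each $p_v$ is a convex combination $\sum_R\pi_v(R)p_{v,R}$, where $p_{v,R}\in[\eta,1-\eta]$ depends only on a set $R$ of earlier decisions. Suppose $\sum_v\sum_{R\ni u}\pi_v(R)\le\Delta$ for all $u$, where $\Delta\ge1$ is real and $\Delta\rho^2<1$. Then (2) holds with a constant $B$ depending only on $(\Delta,\eta)$. For $s=1$ and $d=0$, $\hat\mu$ has mean squared error at most $(\kappa+1)(B+1/\eta)/N$.*

**Spillover Effects.** Theorem 2 covers every $d$. If the sets $\Omega_j(d)$ pair the units off, as with spouses, the risk bounds in Theorem 4(a)–(b) also hold for $\mu(\mathbf a;d)$. It suffices to exchange the outcome functions within each pair in the construction.

## 6 Conclusion

Randomization erases part of what feedback transmits. Under Assumptions 1–2, it preserves root-$N$ estimation at all horizons exactly when $\Delta(1-2\eta)^2<1$. Above the threshold, no estimator improves on the exponential growth rate of the weighting estimator's worst-case error.

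We have not determined whether the factor $T^C$ in Theorem 4(a) is needed. At $\lambda=1$, our bounds match only in the setting of Theorem 3. The upper bounds do not cover estimated propensity scores.

# Supplementary Material

## A Proofs

### A.1 Proof for Theorem 1

For laws $Q$ and $P$, write $\mathrm{KL}(U)$ for the relative entropy of the $Q$-law of $U$ with respect to its $P$-law. Write $\mathrm{kl}$ for relative entropy between Bernoulli laws. Define
$$\varphi(x)=\frac{\rho^2x}{1-(1-\rho^2)x},\qquad 0\le x\le1 .$$
This function is increasing and convex, with $\varphi(0)=0$ and $\varphi(x)\le x$.

**Lemma 1.** *Let $P$ be a positive law for a finite variable $U$ and a binary variable $A$. Suppose $P(A=1\mid U)\in[p_-,p_+]\subset(0,1)$, where the endpoints have odds ratio at most $\{(1+\rho)/(1-\rho)\}^2$. Then for all $Q$ and $x\in(0,1]$,*
$$x\,\mathrm{KL}(A)+(1-\varphi(x))\,\mathrm{KL}(U)\le\mathrm{KL}(U,A).$$

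The interval $[\eta,1-\eta]$ qualifies. For a symmetric binary pair, the lemma is two-point hypercontractivity in entropy form (see Nair, 2014). We need it for every law of $U$. Deriving entropy bounds from correlations under all exponential tilts is an idea also used by Anari et al. (2022).

*Proof.* Put $y=1-\varphi(x)$, so that $(1-x)(1-y)=\rho^2xy$.

First suppose $U\in\{0,1\}$. Let $\Psi(\theta)=\log\mathrm E_Pe^{\theta_1U+\theta_2A}$, and let $\Psi^*$ be its convex conjugate. If $(U,A)$ has mean $m$ under $Q$, then $\mathrm{KL}(U,A)\ge\Psi^*(m)$. Let $m^0$ be the mean under $P$. By continuity in $Q$, it suffices to prove that
$$\Phi(m)=\Psi^*(m)-y\,\mathrm{kl}(m_1\|m_1^0)-x\,\mathrm{kl}(m_2\|m_2^0)\ge0\quad\text{on }(0,1)^2 .$$
Both $\Phi$ and its gradient vanish at $m^0$, so convexity is enough.

Consider the exponential tilt of $P$ with mean $m$. Denote its cell probabilities at $00,01,10,11$ by $a,b,c,e$. Tilting preserves the odds ratio $ae/(bc)$. By Cauchy–Schwarz, both $(a+b)(e+c)$ and $(a+c)(e+b)$ are at least $(\sqrt{ae}+\sqrt{bc})^2$. The correlation $r$ under the tilt therefore satisfies
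$$|r|=\frac{|ae-bc|}{\sqrt{(a+b)(e+c)(a+c)(e+b)}}\le\frac{|\sqrt{ae}-\sqrt{bc}|}{\sqrt{ae}+\sqrt{bc}}\le\rho .$$
The Hessian of $\Psi^*$ is the inverse covariance matrix of the tilt. After rescaling by the two standard deviations, the Hessian of $\Phi$ becomes
$$\frac1{1-r^2}\begin{pmatrix}1&-r\\-r&1\end{pmatrix}-\begin{pmatrix}y&0\\0&x\end{pmatrix}.$$
Its diagonal is nonnegative. Its determinant is
$$\frac{(1-x)(1-y)-r^2xy}{1-r^2}=\frac{(\rho^2-r^2)xy}{1-r^2}\ge0.$$
This proves the binary case. The inequality is trivial if $U$ is constant.

For general $U$, realize $P$ as a Markov chain $U\to Z\to A$, where $Z\in\{-,+\}$ and $P(A=1\mid Z)=p_Z$. Extend $Q$ by giving $Z$ the same conditional law given $(U,A)$ as under $P$. The chain rule, convexity of relative entropy and the binary case give
$$\begin{aligned}\mathrm{KL}(U,A)=\mathrm{KL}(U,Z,A)&\ge\mathrm{KL}(U,Z)+\mathrm{KL}(Z,A)-\mathrm{KL}(Z)\\&\ge\mathrm{KL}(U,Z)+x\,\mathrm{KL}(A)-(1-y)\mathrm{KL}(Z).\end{aligned}$$
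Since $\mathrm{KL}(U,Z)$ is at least both $\mathrm{KL}(Z)$ and $\mathrm{KL}(U)$, the result follows. ∎

Now let $P$ be the law of all treatments. For a set $S$ of decisions, write $\mathrm{KL}(S)=\mathrm{KL}(A_S)$. Given weights $\alpha_S\ge0$, call $\sum_{S\ni v}\alpha_S$ the *load* of $v$.

**Lemma 2.** *Suppose there are $x_v\in(0,1]$ with*
$$\sum_{S\ni v}\alpha_S+\sum_{u:\,v\in\mathrm{pa}(u)}\varphi(x_u)\le x_v\quad\text{for all }v. \tag{3}$$
*Then $\sum_S\alpha_S\mathrm{KL}(S)\le\mathrm{KL}(Q\|P)$ for every $Q$.*

*Proof.* Number the decisions $1,\dots,n$ in time order and induct on $n$. The case $n=0$ is trivial. Let $k_n=\mathrm{KL}(\{1,\dots,n\})-\mathrm{KL}(\{1,\dots,n-1\})$.

For $S\ni n$, put $S'=S\setminus\{n\}$ and $S''=S'\cup\mathrm{pa}(n)$. Since $S''$ determines $p_n$, convexity gives $\mathrm{KL}(S''\cup\{n\})-\mathrm{KL}(S'')\le k_n$. Apply Lemma 1 conditionally on $A_{S'}$, with $U=A_{S''\setminus S'}$ and $x=x_n$, and average under $Q$. With $q=\varphi(x_n)/x_n\le1$, this yields
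$$\mathrm{KL}(S)\le(1-q)\,\mathrm{KL}(S')+q\,\mathrm{KL}(S'')+k_n/x_n. \tag{4}$$

Substitute (4) for every $S\ni n$. The load of $n$ is at most $x_n$, so $k_n$ receives total coefficient at most one. What remains is a weighted sum over subsets of $\{1,\dots,n-1\}$. Each parent of $n$ has gained load at most $qx_n=\varphi(x_n)$, and no other load has increased. Hence (3) holds for the first $n-1$ decisions, and induction finishes the proof. ∎

To obtain (2), give weight $\alpha_k=\omega_k/(KB)$ to the set $S_k$ of arguments of $f_k$. All loads are at most $1/B$. We verify (3) with values $x_t$ that depend only on the period and are nonincreasing in it. For a decision in period $t<T$, the second sum in (3) is then at most $\Delta\varphi(x_{t+1})$. In period $T$ it is zero. The recursion for $B_t$ gives
$$\Delta\varphi(1/B_{t+1})=1/B_t .$$

- *Functions of period $T$ only.* Take $x_t=1/B_t$. Loads vanish before period $T$, so (3) holds with $B=B_T$.
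- *General functions, $\lambda<1$.* Take $x_t=x=(1-\sqrt\lambda)/(1-\rho^2)\le1$. Then $x-\Delta\varphi(x)=(1-\sqrt\lambda)x=1/\bar B_T$.
- *General functions, $\lambda\ge1$.* Take $x_t=1/B_t-1/B_{T+1}$, so that $x_T=1/\bar B_T$. Since $\varphi$ is superadditive, $\Delta\varphi(x_{t+1})\le1/B_t-1/B_T=x_t-1/\bar B_T$.

Let $Q$ have density proportional to $e^{\sum\omega_kf_k}$ with respect to $P$. Lemma 2 and the Gibbs variational inequality give
$$\begin{aligned}\log\mathrm Ee^{\sum\omega_kf_k}&=\sum_k\omega_k\mathrm E_Qf_k-\mathrm{KL}(Q\|P)\\&\le\sum_k\alpha_k\big\{\mathrm E_Q[KBf_k]-\mathrm{KL}(S_k)\big\}\le\sum_k\alpha_k\log\mathrm Ee^{KBf_k}.\end{aligned}$$
Replace $f_k$ by $zf_k$ and compare second-order terms at $z=0$ to get the variance bound.

For sharpness, take a copy tree of depth $T-1$ with a fair root. Let the $f_k$ be its leaf signs, each with weight $K$. By (1), the variance bound with $B=B_T$ is an equality. ∎

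### A.2 Proof for Theorem 2

Apply (2) to the functions $w_jY_i$ with weights $D_{ji}$. A decision enters $w_j$ for at most $\Delta+1$ units $j$, and each row of $D$ sums to one. It enters $Y_i$ for at most $\kappa+1$ units $i$, and each column sums to at most $c_d$. Hence
$$\mathrm{Var}(\hat\mu)\le K_d\bar B_TN^{-2}\sum_{j,i}D_{ji}\mathrm E[w_j^2Y_i^2]\le K_d\bar B_T/(\eta^sN).$$
Both claims follow because $\hat\mu$ is unbiased. ∎

### A.3 Proof for Theorem 3

**Upper bound.** Let $Z_j$ be $Y_j$ with $A_j^{(T)}$ set to one, and let $\mathcal F$ be generated by the treatments before period $T$. Then $w_jY_j=w_jZ_j$ and $\mathrm E[w_jZ_j\mid\mathcal F]=\mathrm E[Z_j\mid\mathcal F]$.

Given $\mathcal F$, the remaining treatments are independent, and each enters at most $\kappa+1$ of the terms $w_jZ_j$. The law of total variance and the one-period case of Theorem 1 give
$$\mathrm{Var}\Big(\sum_jw_jY_j\Big)\le\mathrm{Var}\Big(\sum_jZ_j\Big)+\frac{(\kappa+1)N}{\eta}. \tag{5}$$
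The $Z_j$ depend only on period-$T$ treatments, and each such treatment enters at most $\kappa$ of them. So the first term on the right is at most $\kappa B_TN$.

**Lower bound.** We may assume $\delta^{1/4}<1/7$. Place $\nu=\lfloor(1-\delta^{1/4})/\delta\rfloor$ disjoint copy trees of depth $T-1$ with fair roots. Put $n=\nu\kappa\Delta^{T-1}$ and $m=N-n$. Then
$$n\ge(1-2\delta^{1/4})N,\qquad m\ge\delta^{1/4}N .$$

We put a prior on the outcome functions. Draw a fair sign $\sigma$ and an independent $k$, uniform on $\{0,\dots,m\}$. Form a list of $N$ functions:

- $\kappa$ copies of $\sigma X_v$ for each leaf $v$;
- $k$ copies of the constant $1$;
- $m-k$ copies of the constant $-1$.

Assign these to the units by a uniform permutation. If unit $j$ receives $F_j$, set $Y_j=X_j^{(T)}F_j$. Every resulting model belongs to the class.

Leaf signs have mean zero, so
$$\mu(1;0)=\theta+\sigma J/N,\qquad\theta=(2k-m)/N,$$
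where $J$ counts the units that receive a function of their own last treatment. We have $\mathrm EJ=n/N\le1$ and $\mathrm EJ(J-1)=n(n-\kappa)/\{N(N-1)\}\le1$. Thus $\mathrm EJ^2\le2$.

Let $S=\kappa\sum_{\text{leaves }v}X_v$. Treatments and confounders are independent of the prior draws. Given the treatments and $(\sigma,k)$, the realized vector $(F_j)$ is uniform among sign vectors with sum $\sigma S+2k-m$. Consequently, $(\sigma,k)=(1,k)$ and $(-1,k+S)$ give the same conditional law of the data, while their values of $\theta$ differ by $2|S|/N$.

There are $(m+1-|S|)_+$ such disjoint pairs, each with prior mass $1/(m+1)$. On each pair, the average squared error is at least $S^2/N^2$. Every estimator therefore satisfies
$$\mathrm E(\tilde\mu-\theta)^2\ge N^{-2}\Big(\mathrm ES^2-\frac{\mathrm E|S|^3}{m+1}\Big). \tag{6}$$

By (1), $V:=\mathrm ES^2=\kappa nB_T$. Also $B_T\le\Delta^{T-1}$, so $V\le\delta N^2$. Theorem 1 and $\log\cosh z\le z^2/2$ give $\mathrm Ee^{zS}\le e^{z^2V/2}$. As $S$ is symmetric, comparing fourth-order terms gives $\mathrm ES^4\le3V^2$. Hence $\mathrm E|S|^3\le\sqrt3\,V^{3/2}$.

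Put $u=\kappa B_T/N$. The right side of (6) is at least $u(1-2\delta^{1/4})(1-\sqrt3\,\delta^{1/4})\ge u(1-4\delta^{1/4})$. The triangle inequality in $L^2$ now gives
$$\mathrm E(\tilde\mu-\mu)^2\ge u(1-4\delta^{1/4})-2\sqrt{2u}/N\ge u(1-7\delta^{1/4}),$$
because $\sqrt u/N\le uN^{-1/2}\le u\delta^{1/2}$. The worst-case risk is at least this prior average. ∎

### A.4 Proof for Theorem 4

A copy tree exhausts the units after $\log_\Delta N$ periods. To continue beyond that point, we repeatedly compress its leaves by majority vote. Below, $c$ and $C$ are positive constants that depend only on $(\Delta,\eta)$ and may change between occurrences. Note that $\Delta\ge2$.

First, we always have
$$R_s(N,T)\ge1/(2N). \tag{7}$$
To see this, use fair treatments and $Y_j=\sigma_jA_j^{(T)}$, with independent fair signs $\sigma_j$ as the prior. The AMR is the mean of the $\sigma_j$, and each is unobserved with probability $1/2$.

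**Step 1: one stage.** Let $\ell(m)$ be the least odd integer that is at least $128\rho^{-2m-2}$, and let $h(m)=\lfloor\rho^2\lambda^m/130\rfloor$. Then $h(m)\ell(m)\le\Delta^m$. Put $\gamma=\log\lambda/\log\Delta\in(0,1)$. Fix an integer $m_0$ with
$$h(m_0)\ge2,\qquad\gamma m_0\ge2,\qquad\rho^2\Delta^{\gamma^2m_0}\ge520 .$$
For $m\ge m_0$, we have $h(m)\ge\rho^2\lambda^m/260$.

A *bundle* is a set of decisions in one period. It is *good* if its signs average at least $\rho/2$. A *stage of depth* $m\ge m_0$ turns a bundle of size $n$ into one of size $nh(m)$ in $m+1$ periods:

1. Grow a copy tree of depth $m$ from each member.
2. Choose $nh(m)$ disjoint groups of $\ell(m)$ leaves uniformly at random.
3. For each group, create a decision whose confounder is the group's majority sign.

We claim that, given any good value of the old bundle, the new one fails to be good with probability at most $C_1/n$. Here $C_1=16(b+1)/\rho^2$ and $b=\sup_mB_{m+1}/\lambda^m<\infty$.

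The leaf average has mean at least $\rho^{m+1}/2$. By (1), its variance is at most $B_{m+1}/(n\Delta^m)\le b\rho^{2m}/n$. By Chebyshev's inequality, it falls below $\rho^{m+1}/4$ with probability at most $16b/(\rho^2n)$.

Condition on leaf values whose average is at least $\rho^{m+1}/4$. A group average has variance at most $1/\ell(m)$, so its majority is negative with probability at most $1/8$. Each new sign thus has mean at least $3\rho/4$.

Given the number of positive leaves in one group, the number in another is hypergeometric and stochastically decreasing in it. Distinct majorities, and hence distinct new signs, therefore have nonpositive covariance. The new average has variance at most $1/n$, and it falls below $\rho/2$ with probability at most $16/(\rho^2n)$. This proves the claim.

**Step 2: a cascade.** Fix $m_*$ with $n_0=\Delta^{m_*}\ge12C_1/\rho$. A *schedule* is a sequence of integers $m_1,\dots,m_{r+1}\ge m_0$, with $r\ge0$ and $m_k\le(1+\gamma)m_{k+1}$.

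Its *cascade* begins with a fair *trigger* decision and a copy tree of depth $m_*$, whose leaves form the first bundle. It continues with stages of depths $m_1,\dots,m_r$. Finally, it grows a copy tree of depth $m_{r+1}$ from each member of the last bundle. The leaves of these last trees are the *outputs*. The number of outputs and the number of periods are
$$M=n_0\Delta^{m_{r+1}}\prod_{k\le r}h(m_k),\qquad\tau=1+m_*+r+\sum_{k\le r+1}m_k .$$

The numbers of leaves in the forests of depths $m_{k+1}$ and $m_k$ have ratio
$$h(m_k)\Delta^{m_{k+1}-m_k}\ge\frac{\rho^2}{260}\Delta^{m_{k+1}-(1-\gamma)m_k}\ge\frac{\rho^2}{260}\Delta^{\gamma^2m_0}\ge2 .$$
These forests thus contain at most $4M$ decisions, and the whole cascade contains at most $5M$.

We use two versions. In the *responsive* version, the trigger's children copy it, so the outputs have mean zero by symmetry. In the *fixed* version, those children have the constant confounder $1$. Let $G$ be the expected average output in the fixed version. We show that the groups can be chosen so that
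$$G\ge c\rho^{m_{r+1}}. \tag{8}$$

Let $H(z)$ be the expected average of the last bundle when the first bundle equals $z$, with the expectation taken also over the groups. Copies and odd majorities are odd and monotone, so $H$ is odd and nondecreasing. Bundle sizes at least double at each stage. Starting from $z=\mathbf 1$, all bundles are therefore good except with probability at most $2C_1/n_0\le\rho/6$. Hence $H(\mathbf 1)\ge\rho/4$.

Generate each non-root sign in the initial tree as its confounder with probability $\rho$, and as a fresh fair sign otherwise. Using the same random choices, let $Z^+$ and $Z^-$ be the first bundles obtained when the trigger's children have confounders $1$ and $-1$. Then $Z^+\ge Z^-$, and $Z^-$ has the law of $-Z^+$. With probability at least $\rho^{2n_0}$, no fresh sign is used and $Z^\pm=\pm\mathbf 1$. Therefore
$$\mathrm EH(Z^+)=\tfrac12\mathrm E[H(Z^+)-H(Z^-)]\ge\rho^{2n_0+1}/4 .$$
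The final trees multiply this mean by $\rho^{m_{r+1}}$. So (8) holds on average over the groups, and we fix one choice for which it holds.

**Step 3: the risk.** Suppose $\tau\le T$ and $6M\le N$. Time the cascade to end in period $T$, and give each of its decisions to a different unit. For each output $v$, reserve one more unit $j$ and set $Y_j=X_j^{(T)}X_v$. All other outcomes are zero.

Join two units when one's confounder or outcome depends on the other's treatment in the responsive version. Both versions are local on this network and satisfy Assumptions 1–2. Reserved units affect no confounder. Hence, for every $s$, a cascade contributes $0$ to the AMR if it is responsive and $MG/N$ if it is fixed.

Use $\nu\le N/(6M)$ disjoint cascades, and choose their versions by independent fair coins. The versions remain independent given the data. If a trigger's sign is $1$, which has probability $1/2$, both versions of its cascade give the data the same likelihood. The expected posterior variance of the AMR is therefore at least
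$$\frac\nu8\Big(\frac{MG}N\Big)^2. \tag{9}$$
Take $\nu=\lfloor N/(6M)\rfloor$, and put $c_1=\rho^2/(260\lambda)$. Then (8) and the formulas for $M$ and $\tau$ give
$$R_s(N,T)\ge c\rho^{2m_{r+1}}M/N,\qquad\text{and hence}\qquad R_s(N,T)\ge c\,c_1^r\lambda^\tau/N. \tag{10}$$

**Step 4: choosing the schedule.** Suppose an integer $m$ satisfies
$$m\ge m_0,\qquad1+m_*+m\le T,\qquad6n_0\Delta^m\le N. \tag{11}$$
Start from the schedule $(m)$ and repeat the following move. If $r\ge1$ and $m_1+1\le(1+\gamma)m_2$, increase $m_1$ by one. Otherwise, insert $m_0$ at the front.

Each move increases $\tau$ by between $1$ and $m_0+1$. It multiplies $M$ by a factor between $1$ and $\max\{2\lambda,h(m_0)\}$. For $2\le k\le r$, we have $m_k>(1+\gamma)m_{k+1}-1\ge(1+\gamma/2)m_{k+1}$. Hence $r\le1+C\log(\tau/m)$.

Stop at the last schedule with $\tau\le T$ and $6M\le N$. Either $M\ge cN$ or $\tau\ge T-m_0$. The two bounds in (10) give
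$$R_s(N,T)\ge c\min\big\{\rho^{2m},\ (m/T)^C\lambda^T/N\big\}. \tag{12}$$

*Part (a).* Take $m=m_0$ in (12). If (11) fails, then $T$ or $N$ is bounded by a constant, and (7) suffices.

*Part (b).* Take $m=\lfloor\epsilon\gamma T/2\rfloor$. Then $\Delta^m\le\lambda^{\epsilon T/2}\le N^{\epsilon/2}$, so $\rho^{2m}\ge\Delta^{-m}\ge\lambda^T/N$. Since $N\ge\lambda^T$, condition (11) holds and $m/T\ge\epsilon\gamma/4$ once $T$ exceeds a constant depending on $(\Delta,\eta,\epsilon)$. Use (12) in that case and (7) otherwise.

*Part (c).* Fix $m\ge m_0$ with $(m+1)/\log h(m)\le(1+\epsilon/2)/\log\lambda$. Take the longest schedule $(m,\dots,m)$ with $6M\le N$. Then $M\ge N/(6h(m))$ and $r\le\log N/\log h(m)$. It follows that $\tau\le(1+\epsilon)\log_\lambda N$ for large $N$. The network has maximum degree at most $\ell(m)+\Delta$. By (8) and (9) with $\nu=1$, the average risk over the two versions is at least $c_\epsilon$. ∎

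### A.5 Proof for Proposition 1

Choose $\xi>0$ so that $q=(1+\xi)\rho^2$ satisfies $\Delta q<1$. In the notation of Lemma 2, condition on $A_{S'}$. Let $z_0$ and $z_1$ be the conditional means of $p_n$ under $P$ and $Q$, and let $z_2$ be the conditional mean of $A_n$ under $Q$. We have the identity
$$\mathrm{kl}(z_2\|z_0)=\mathrm{kl}(z_2\|z_1)+\mathrm{kl}(z_1\|z_0)+(z_2-z_1)(\operatorname{logit}z_1-\operatorname{logit}z_0).$$
The logit is $4/(1-\rho^2)$-Lipschitz on $[\eta,1-\eta]$. Pinsker's inequality and the arithmetic–geometric mean inequality give
$$\mathrm{kl}(z_2\|z_0)\le(1+\xi)\,\mathrm{kl}(z_1\|z_0)+C_\xi\,\mathrm{kl}(z_2\|z_1),\qquad C_\xi=1+\xi^{-1}(1-\rho^2)^{-2}.$$

By joint convexity, $\mathrm E_Q\mathrm{kl}(z_2\|z_1)\le k_n$. When $Q$ and $P$ share the conditional law of $A$ given $U$, Lemma 1 with $x\to0$ gives $\mathrm{KL}(A)\le\rho^2\mathrm{KL}(U)$. Apply this to each $p_{n,R}$, and use joint convexity to bound $\mathrm{kl}(z_1\|z_0)$. Averaging under $Q$ yields
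$$\mathrm{KL}(S)\le(1-q)\mathrm{KL}(S')+q\sum_R\pi_n(R)\,\mathrm{KL}(S'\cup R)+C_\xi k_n .$$

Remove the decisions in reverse order, using this bound in place of (4). Suppose the initial loads are at most $1/B$. By backward induction, each load at the time of removal is at most $x=1/\{B(1-\Delta q)\}$, because $1/B+\Delta qx=x$.

With $B=C_\xi/(1-\Delta q)$, every $k_n$ receives coefficient at most one. This gives the conclusion of Lemma 2, and hence (2). Finally, (5) uses neither the bound on parents nor the restriction of outcomes to period $T$. Applying (2) to its first term with $K=\kappa+1$ gives the stated risk bound. ∎
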